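# Tight bounds for the robust vertex centdian location problem on tree networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of the minmax regret vertex centdian problem on a tree with $n$ vertices, fixed nonnegative vertex weights and interval edge lengths. The algorithms considered use arithmetic operations and comparisons, and they may be randomized but never err. First, we prove that $\Omega(n\log n)$ expected time is necessary, even on a double star with one uncertain edge. Then we reduce the worst case scenarios of a client to a constant number of linear programs in seven variables. Finally, we solve these programs in logarithmic amortized expected time. This gives a randomized algorithm for all trees with the optimal expected time $O(n\log n)$. The previously stated bound was $O(n^3\log n)$.

**Keywords** Minmax regret · Centdian location problem · Lower bound · Randomized algorithm

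## 1 Introduction

A centdian of a network balances the total and the largest weighted distance from a facility to the clients. The model is due to Halpern (1976), and Tamir et al. (1998) solved its multi-facility version on trees. When the data are only known to lie in intervals, the minmax regret criterion asks for the location whose largest loss against the best location in hindsight is smallest.

For interval vertex weights, Brodal et al. (2008) and Yu et al. (2008) found the minmax regret median of a tree in $O(n\log n)$ time. Bhattacharya et al. (2014) reduced this to $O(n)$. Conde (2008) solved a doubly weighted centdian version in $O(n^3\log n)$ time.

Interval edge lengths are harder. Averbakh (2003) proved that the center and median problems are then NP-hard on general networks. For the weighted center of a tree, Averbakh and Berman (2000) obtained $O(n^6)$ time, and Burkard and Dollani (2002) obtained $O(n^3\log n)$. Seyyedi Ghomi and Baroughi (2024) introduced the vertex centdian problem on trees with interval edge lengths. They stated the bound $O(n^3\log n)$, using an ordering assumption on the weights and scenarios in which every length is an endpoint of its interval. We know of no better published upper bound for this problem and of no superlinear lower bound.

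In this paper, we show that the bound can be improved to $O(n\log n)$ expected time, for arbitrary nonnegative weights. No error-free algorithm using arithmetic operations and comparisons can improve it further. We also show that endpoint scenarios do not suffice, even under the ordering assumption, so the worst case scenarios must be derived anew.

We treat one critical client at a time, as in the work on the center problem, and we share the use of a weighted centroid with Seyyedi Ghomi and Baroughi (2024). The lower bound uses the method of Ben-Or (1983). The algorithm uses the sampling and reweighting ideas of Clarkson (1995). Chan (1996) applied such sampling to linear programming queries, and Kirkpatrick and Snoeyink (1995) gave a different method for searching a few sorted lists simultaneously.

Section 2 defines the problem and Sect. 3 proves the lower bound. The worst case scenarios are described in Sect. 4 and the algorithm in Sect. 5. Section 6 concludes the paper.

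## 2 Problem statement

Let $T$ be a tree with vertices $v_1,\dots,v_n$ and weights $w_j\ge0$ of total $W>0$. Vertices of positive weight are *clients*, and the indices $i,j$ range over clients. A scenario $s$ gives every edge $e$ a length $l^s_e\in[l^-_e,l^+_e]$, where $l^-_e\ge0$. Let $P[x,y]$ be the path between $x$ and $y$, and let $d^s(x,y)$ be its length. We write $d^-$ and $d^+$ when all lengths are at their lower and upper bounds, respectively. Put

$$f_c(x,s)=\max_j w_jd^s(x,v_j),\qquad f_m(x,s)=\sum_jw_jd^s(x,v_j),\qquad F=f_c+f_m .$$

The robust vertex centdian problem is to find a vertex $x$ that minimizes

$$Z(x)=\max_y\max_s\,[F(x,s)-F(y,s)],$$

where $y$ ranges over the vertices.

An algorithm may apply $+,-,\times,/$ and comparisons to real numbers at unit cost. It may also use indices, pointers and random bits, but it cannot round real numbers. Its answer must always be correct.

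Root $T$ at a weighted centroid, which is found in linear time. Then the weight $W_e$ below any edge $e$ is at most $W/2$. Let $Q$ consist of the root and the edges with $W_e>W/3$.

**Lemma 2.1** *$Q$ is a path. In every scenario, the vertex of $Q$ nearest to a vertex $v$ in the tree is at least as good as $v$.*

**Proof** $Q$ is connected because $W_e$ does not decrease towards the root. The root has at most two children in $Q$. Any other vertex has at most one, since $2W/3>W/2$.

Let $e$ join $v$ to its parent $v'$. Moving from $v$ to $v'$ lowers $f_m$ by $(W-2W_e)l_e^s$ and raises $f_c$ by at most $W_el^s_e$. Hence

$$F(v,s)-F(v',s)\ge(W-3W_e)\,l^s_e, \tag{1}$$

which is nonnegative for $e\notin Q$. □

Thus both $x$ and $y$ can be restricted to $Q$.

## 3 Lower bound for the robust centdian problem

The source of the lower bound is that the regret can peak inside an interval.

**Example 3.1** Take the path $v_1v_2v_3v_4$ with the nondecreasing weights $2,2,2,3$ and the lengths $3,\ell,1$, where $\ell\in[0,3/2+\varepsilon]$ and $0<\varepsilon<1/2$. The end vertices are always strictly worse than their neighbors, and

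$$F(v_3,s)-F(v_2,s)=\min\{\ell,\,3-2\ell\}.$$

The two endpoint scenarios select $v_3$ and assign it regret zero. In fact $Z(v_3)=1$ and $Z(v_2)=2\varepsilon$. So endpoint scenarios can lose an unbounded factor.

We now create many possible peaks. Let $m\ge2$, $J=\{m,m+1,\dots,2m\}$ and $B=13m^2$. Given real numbers $p_1,\dots,p_m\in[m,2m]$, join two vertices $x,y$ of weight zero by an edge of length $\ell\in[m,2m]$. Attach the following leaves by edges of fixed length.

1. For each $p\in J$, attach to $x$ a leaf of weight $2p$ at distance $(B-p^2)/(2p)$.
2. For each $p\in J$ and for each $p=p_k$, attach to $y$ a leaf of weight $2p$ at distance $(B-p^2-3/32)/(2p)$.
3. For each $p_k$, attach to $x$ a leaf of weight $2p_k$ at distance $1$.

This double star has $4m+4$ vertices. Let $J'=J\cup\{p_1,\dots,p_m\}$. Let $\Delta$ be the least distance between $J'$ and the half-integers $m+\frac12,\dots,2m-\frac12$.

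**Lemma 3.2** *The only optimal vertex is $x$ if $\Delta>1/4$, and it is $y$ if $\Delta<1/4$.*

**Proof** Every leaf has weight less than $W/3$. By (1), it is strictly worse than its neighbor. The two stars have equal weights, so $f_m(x,s)=f_m(y,s)$.

The weighted distance from $y$ to a leaf of the first kind is $B+\ell^2-(\ell-p)^2$. From $x$ to a leaf of the second kind it is the same expression minus $3/32$. All other weighted distances from $x$ or $y$ are below $B$ and do not affect $f_c$. Therefore

$$F(x,s)-F(y,s)=\operatorname{dist}(\ell,J)^2-\operatorname{dist}(\ell,J')^2-\tfrac3{32}.$$

The minimum of this function is $-3/32$, attained at all points of $J$. The half-integers cut $[m,2m]$ into pieces on which the function is a maximum of affine functions, hence convex. Its maximum is therefore $5/32-\Delta^2$. Thus $Z(y)=3/32$ and $Z(x)=\max\{0,5/32-\Delta^2\}$. □

**Theorem 3.3** *In the model of Sect. 2, every algorithm for the robust vertex centdian problem needs $\Omega(n\log n)$ expected time on some double star with $n$ vertices and one uncertain edge.*

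**Proof** Take $m=\lfloor n/4\rfloor-1$, and pad the construction with leaves of weight zero at distance $1$. Fix the random bits. Precede the algorithm by $O(m)$ steps that check $p\in[m,2m]^m$ and build the instance. The result is an algebraic computation tree on $\mathbb R^m$. By Ben-Or (1983), the inputs that follow a given computation path of length $h$ form a set with $2^{O(h+m)}$ connected components.

By Lemma 3.2, every point of $J^m$ receives the answer $x$, and no input with a half-integer coordinate does. So each component belonging to a path with answer $x$ contains at most one point of $J^m$. There are $2^{O(h)}$ paths of length at most $h$. Hence at most $2^{O(h+m)}$ of the $(m+1)^m$ points of $J^m$ are finished within $h$ steps.

The average time over $J^m$ is therefore $\Omega(m\log m)$. Averaging over the random bits completes the proof. □

## 4 Worst case scenarios of a single client

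Write $Q=(q_0,\dots,q_K)$. The case $K=0$ is trivial, so let $K\ge1$. For a client $v_i$ define

$$R^s_i(x,y)=w_id^s(x,v_i)+f_m(x,s)-F(y,s),\qquad R_i(x,y)=\max_sR_i^s(x,y).$$

Then $Z(q_a)=\max_i\max_bR_i(q_a,q_b)$. In this section $i$ and $a$ are fixed and $b\ge a$. The case $b\le a$ follows by reversing $Q$.

Put $\delta=d^+-d^-$, $\alpha_k=d^-(q_0,q_k)$ and $\sigma_k=\delta(q_0,q_k)$. Let $c_k$ be the weight on the $q_k$ side of the edge $q_{k-1}q_k$ minus the weight on its other side. The sequence $c_k$ is nonincreasing, and

$$f_m(q_a,s)-f_m(q_b,s)=\sum_{k=a+1}^bc_k\,l^s_{q_{k-1}q_k}. \tag{2}$$

Let $A$ and $C$ be the concave piecewise linear functions that vanish at $0$ and have slope $c_k$ on $[\alpha_{k-1},\alpha_k]$ and on $[\sigma_{k-1},\sigma_k]$, respectively.

Let $q_{z_j}$ be the vertex where the path from $v_j$ first meets $Q$. Put $g_j(t)=t/w_j-d^-(q_{z_j},v_j)$ and

$$r(t)=\max_j\,[\alpha_{z_j}-g_j(t)],\qquad \bar r(t)=\min_j\,[\alpha_{z_j}+g_j(t)],$$

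$$\varphi(t)=\min_j\,[\alpha_{z_j}+\max\{\sigma_{z_j},\sigma_a\}+g_j(t)].$$

For $o\in\{q_0,q_K\}$, consider the scenario with $P[o,v_i]$ at its upper bounds and all other edges at their lower bounds. The distance from $o$ to $v_j$ is then

$$D_o(j)=d^-(o,v_j)+\tfrac12[\delta(o,v_i)+\delta(o,v_j)-\delta(v_i,v_j)]. \tag{3}$$

Put $H_o(t)=\max_j[D_o(j)-t/w_j]$. Among $A,C,r,\bar r,\varphi,H_o$, only $H_o$ depends on $i$, and only $\varphi$ depends on $a$.

### 4.1 A fixed pair of vertices

We divide the indices $b\ge a$ into two ranges $[b_0,b_1]$.

**Case 1.** $[b_0,b_1]=[a,z_i]$. This range is present only if $a\le z_i$.

**Case 2.** $[b_0,b_1]=[z,K]$, where $z=\max\{a,z_i\}$.

Consider maximizing

$$w_i\,[d^+(q_a,v_i)-\rho]+A(\alpha)-A(\alpha_a)+C(u)-C(\sigma_a)-t \tag{4}$$

over $\alpha,u,t,\rho,\mu$, subject to

$$r(t)\le\alpha\le\bar r(t),\qquad \alpha+u\le\varphi(t), \tag{5}$$

and

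$$\begin{aligned}&\text{Case 1:}&&\rho\ge0,&&\rho\ge H_{q_0}(t)-\alpha-u;\\ &\text{Case 2:}&&\rho\ge\mu\ge\max\{0,\sigma_z-u\},&&\rho\ge H_{q_K}(t)+\alpha+u+2\mu-\alpha_K-\sigma_K.\end{aligned} \tag{6}$$

**Lemma 4.1** *For $b\in[b_0,b_1]$, the value $R_i(q_a,q_b)$ is the maximum of (4) subject to (5), (6) and*

$$\alpha=\alpha_b,\qquad\sigma_a\le u\le\sigma_b,\qquad\text{and in Case 1 also }\rho\ge\sigma_b-u. \tag{7}$$

**Proof** Let $x=q_a$ and $y=q_b$. In Case 1 put $z=b$ and $o=q_0$. In Case 2 put $o=q_K$. In both cases $P[o,v_i]$ passes through $y$ and then $q_z$. The path $P[x,v_i]$ consists of $P[x,q_z]$ and the *branch* $P[q_z,v_i]$, which shares no edge with $P[x,y]$.

Change a scenario as follows.

1. Set all edges outside $P[x,y]$ and the branch to their lower bounds.
2. Keep the length of $P[x,y]$, but move as much of it as possible to the edges nearest $x$.
3. Keep the length of the branch, but move as much of it as possible to the edges nearest $v_i$.

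No distance from $y$ increases, and neither $d^s(x,v_i)$ nor (2) decreases. So it suffices to consider the resulting scenarios. They have two parameters $u\in[\sigma_a,\sigma_b]$ and $\rho'\in[0,\delta(q_z,v_i)]$. The path $P[x,y]$ is shorter than its upper bound by $\sigma_b-u$, and the branch by $\rho'$.

Put $\mu=\max\{0,\sigma_z-u\}$ and $\rho=\mu+\rho'$. Then $d^s(x,v_i)=d^+(x,v_i)-\rho$. By (2), $R_i^s(x,y)$ equals (4) with $\alpha=\alpha_b$ and $t=f_c(y,s)$. It remains to express the condition $f_c(y,s)\le t$.

If the branch is at its lower bounds, then for every $k$

$$d^s(y,q_k)=\max\{\alpha_k-\alpha_b,\ \alpha_b-\alpha_k,\ \alpha_b+u-\alpha_k-\max\{\sigma_k,\sigma_a\}\}.$$

In this situation the condition is exactly (5).

Now lengthen the branch to its actual value, and put

$$e_j=d^s(y,q_z)-\rho'+D_o(j)-d^+(o,q_z).$$

A vertex $v$ of the branch is at distance $\max\{d^-(q_z,v),d^+(q_z,v)-\rho'\}$ from $q_z$. So if $P[o,v_j]$ contains $q_z$, the distance $d^s(y,v_j)$ becomes the larger of its former value and $e_j$. Otherwise this distance is unchanged, and the triangle inequality gives

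$$e_j=d^s(y,q_z)-d^+(q_{z_j},q_z)+d^-(q_{z_j},v_j)-\rho'\le d^s(y,v_j).$$

Hence $f_c(y,s)\le t$ holds if and only if (5) holds and

$$\rho'\ge H_o(t)+d^s(y,q_z)-d^+(o,q_z). \tag{8}$$

For $\rho'=\delta(q_z,v_i)$, inequality (8) follows from (5). Larger values only lower (4), so the upper bound on $\rho'$ can be dropped.

In Case 1 we have $d^s(y,q_z)=0$ and $\mu=\sigma_b-u$. In Case 2 we have $d^s(y,q_z)=\alpha_b-\alpha_z+u-\sigma_z+\mu$. Substitution turns (8) and $\rho'\ge0$ into the constraints on $\rho$ in (6) and (7). Allowing a larger $\mu$ in Case 2 gives no advantage. □

### 4.2 The choice of the second vertex

**Lemma 4.2** *If $y_1,y_2,y_3$ lie on $Q$ in this order, then $R_i(x,y_2)\ge\min\{R_i(x,y_1),R_i(x,y_3)\}$.*

**Proof** The point of $Q$ at distance $p$ from $q_0$ is at distance

$$|p-d^s(q_0,q_{z_j})|+d^s(q_{z_j},v_j)$$

from $v_j$. This is jointly convex in $(p,s)$, while distances from the vertex $x$ are linear in $s$. So $R_i^s(x,\cdot)$, evaluated at that point, is jointly concave in $(p,s)$.

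Join the pairs $(p,s)$ that attain $R_i(x,y_1)$ and $R_i(x,y_3)$ by a segment. Along it, $p-d^s(q_0,y_2)$ passes from a nonpositive to a nonnegative value. Concavity gives the claim at a point where it vanishes. □

The *relaxed program* of a range maximizes (4) subject to (5), (6) and

$$\alpha_{b_0}\le\alpha\le\alpha_{b_1},\qquad\sigma_a\le u\le\sigma_{b_1}.$$

By Lemma 4.1, its value is at least $R_i(q_a,q_b)$ for every $b$ in the range.

**Lemma 4.3** *Let $(\alpha,u,t,\rho,\mu)$ solve the relaxed program. Let $b^*$ be the least index in $[b_0,b_1]$ with $\alpha_{b^*}+\sigma_{b^*}\ge\alpha+u$ and $\alpha_{b^*}\ge r(t)$. Then $R_i(q_a,q_b)$ is maximized over the range at $b^*$ or at $\max\{b_0,b^*-1\}$.*

**Proof** Extend $\alpha_k$ and $\sigma_k$ linearly along the edges of $Q$ to functions $\alpha(y)$ and $\sigma(y)$. Let $y$ be the first point, starting from $q_{b_0}$, with

$$\alpha(y)+\sigma(y)\ge\alpha+u\quad\text{and}\quad\alpha(y)\ge r(t).$$

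Such a point exists because $q_{b_1}$ qualifies. If $y$ is inside an edge, make it a vertex of weight zero and split both bounds of that edge proportionally. This changes neither the functions in (4)–(6) nor the values $R_i$ between old vertices.

Put $\alpha'=\alpha(y)$ and $u'=\alpha+u-\alpha'$, so that $u'\le\sigma(y)$. We claim that $(\alpha',u',t,\rho,\mu)$ is feasible in the program of Lemma 4.1 for $y$, and that (4) has not decreased.

The sum $\alpha+u$ is unchanged and $\alpha'\ge r(t)$. Since $r(t)\le\bar r(t)$, all $g_j(t)$ are nonnegative. Let $c$ be the number $c_k$ of an edge containing $y$. It is a supergradient both of $A$ at $\alpha(y)$ and of $C$ at $\sigma(y)$.

**Subcase 1:** $u'=\sigma(y)$. The common supergradient gives $A(\alpha)+C(u)\le A(\alpha')+C(u')$.

If $q_{z_j}$ does not come after $y$, then $u'\ge\max\{\sigma_{z_j},\sigma_a\}$, so $\alpha'+u'\le\varphi(t)$ implies $\alpha'\le\alpha_{z_j}+g_j(t)$. For the other clients this inequality follows from $g_j(t)\ge0$. Thus $\alpha'\le\bar r(t)$.

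The remaining constraints hold because $u'\ge\sigma_{b_0}\ge\sigma_a$ and $\sigma(y)-u'=0$.

**Subcase 2:** $u'<\sigma(y)$. By the choice of $y$, either $y=q_{b_0}$, or $y$ is the first point of $Q$ with $\alpha(y)=r(t)$. Either way $\alpha'\le\alpha\le\bar r(t)$ and $u'\ge u$. Moreover,

$$A(\alpha)-A(\alpha')\le c(\alpha-\alpha')=c(u'-u)\le C(u')-C(u).$$

Only the constraint $\rho\ge\sigma(y)-u'$ of Case 1 remains. In that case $y\ne q_{b_0}$, because $\alpha+u\ge\alpha_a+\sigma_a$. Let $j$ attain $r(t)$. Then $\alpha_{z_j}\ge r(t)$, so the paths from $q_0$ to $v_i$ and to $v_j$ both contain $y$. Hence $H_{q_0}(t)\ge r(t)+\sigma(y)=\alpha'+\sigma(y)$, and (6) gives $\rho\ge\sigma(y)-u'$.

This proves the claim. Therefore $R_i(q_a,y)\ge R_i(q_a,q_b)$ throughout the range. By Lemma 4.2, replacing $q_b$ by a vertex between $q_b$ and $y$ does not lower $R_i$. The lemma follows. □

Replace $A(\alpha)$ and $C(u)$ by two variables bounded above by them. All programs of this section then become linear programs in at most seven variables. We bound the absolute value of each variable by $(1+W)\sum_el_e^+$. This retains the solutions that come from scenarios, so Lemmas 4.1 and 4.3 remain valid. Thus $\max_{b\ge a}R_i(q_a,q_b)$ is obtained from at most six feasible linear programs and two binary searches.

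## 5 An optimal algorithm for the robust centdian problem

### 5.1 Linear programs with few families of constraints

Break ties in the objective lexicographically. A feasible linear program in a box in $\mathbb R^7$ then has a unique optimum. It also has a *basis*: at most seven constraints that, with the box, give the same optimum.

A *family* consists of a set of lines $L$ and two affine functions $\tau,\eta$ of the variable vector $\xi$. It imposes $\eta(\xi)\ge L(\tau(\xi))$ for all its lines. A line is *essential* if it coincides with the upper envelope on an open interval. Equal lines are identified. Apart from $O(1)$ ordinary constraints, our programs have six families, which come from $A,C,r,\bar r,\varphi$ and $H_o$.

A *guide* for a family is a rooted tree of depth $O(\log n)$ in which the children of a node can be generated in constant time. Each node has an open interval and lists $O(1)$ lines of the family. The interval of the root is $\mathbb R$. An inner node either has one child with the same interval, or splits its interval at a point $\theta$ between two children. For each essential line $L$ there must be a node $\nu_L$ with these properties:

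1. $\nu_L$ lists $L$, and its interval contains a point $\tau_L$ where $L$ is highest in the family.
2. Each proper ancestor of $\nu_L$ that splits at a point $\theta$ lists a line at least as high as $L$ at $\theta$.

A *table* is a family whose envelope is stored in a sorted array. Binary search on its breakpoints is a guide in which every $\nu_L$ is a leaf.

**Lemma 5.1** *Suppose a feasible linear program in a box in $\mathbb R^7$ has $O(1)$ ordinary constraints, $O(1)$ tables of size $O(n)$, and one further family with a guide. It can be solved in $O(\log n)$ time, plus the time to sort $O(1)$ lists of $O(\log n)$ lines by slope.*

**Proof** For each family we keep an ordered list of at most $256$ *working trees*, whose intervals are consecutive. Initially the list contains only the guide. Each finite end $\theta$ of an interval carries a line $M_\theta$ of the family. An iteration has three steps.

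1. Select the lines listed at depth at most $8$ in the working trees, and the lines carried by the ends of the working trees. Compute the optimum $\xi$ for these lines and the ordinary constraints.
2. In each family, take the working tree whose open interval contains $\tau(\xi)$, if there is one. Delete its inner nodes of depth less than $8$, from the top down. The remaining subtrees become working trees. When a deleted guide node splits $(\theta_1,\theta_2)$ at $\theta$, let $M_\theta$ be the highest at $\theta$ among its listed lines, $M_{\theta_1}$ and $M_{\theta_2}$.
3. In each family, join consecutive working trees in pairs under new roots, leaving at most one unpaired.

Step 2 leaves at most $511$ trees per family, and step 3 at most $256$. So an iteration takes constant time.

Let $\xi^*$ be the optimum, and let $\mathcal B$ be the set of lines in a basis chosen among the essential lines and ordinary constraints. Consider the iterations before any line of $\mathcal B$ from the further family is selected. During them no node $\nu_L$ with $L\in\mathcal B$ is deleted, since deleted nodes are inner nodes whose lines have been selected.

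We claim that for each $L\in\mathcal B$ and each end $\theta$ created in its family,

$$M_\theta\ge L\text{ on the closed ray that starts at }\theta\text{ and points away from }\tau_L. \tag{9}$$

Here $\theta\neq\tau_L$, because $\tau_L$ lies in the open interval of an undeleted node. Since $M_\theta(\tau_L)\le L(\tau_L)$, it suffices to show $M_\theta(\theta)\ge L(\theta)$. If $\tau_L\in(\theta_1,\theta_2)$, the deleted node is a proper ancestor of $\nu_L$, and property 2 applies. Otherwise apply (9) inductively to the end of $(\theta_1,\theta_2)$ nearer to $\tau_L$.

If $\xi\ne\xi^*$, then $\xi$ violates some $L\in\mathcal B$. This line was not selected, so $\nu_L$ has depth greater than $8$. The lines at the ends of its working tree were selected, so by (9) the interval of that tree contains $\tau(\xi)$. Step 2 therefore lowers the depth of $\nu_L$ by $8$. Step 3 raises each of the at most seven depths by at most one.

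The sum of these depths thus decreases, and it starts at $O(\log n)$. Hence a run of $O(\log n)$ iterations either meets $\xi^*$ or selects a line of $\mathcal B$ from the further family.

After a run, form an additional table from all lines of the further family selected so far, and start again. In the analysis, the selected lines of $\mathcal B$ now belong to this table, where they are still essential. Among eight runs, one must meet $\xi^*$. Every computed point is the optimum of a relaxation, so the worst of them is $\xi^*$. □

### 5.2 Guides for all clients

We will build guides only for random samples of the clients. The next lemma is the method of Clarkson (1995), with the counting argument of Gärtner and Welzl (2001).

**Lemma 5.2** *For each subset $I$ of a finite set of constraints, suppose there is a best feasible point $\operatorname{opt}(I)$ in a fixed total order, and that at most $k=O(1)$ members of $I$ give the same point. Starting with $U=\emptyset$, repeat the following until nothing is violated: draw an independent sample $S$ with rate $1/\log n$, and add to $U$ the constraints violated by $\operatorname{opt}(S\cup U)$.*

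*This finds the optimum in at most $k+1$ rounds, and $\mathbb E|U|=O(\log n)$. It suffices to test the constraints of a fixed subset that has the same optimum as the whole set.*

**Proof** Every unsuccessful round adds a new member of a fixed basis. Given $U$, the probability that a constraint is violated is at most $\log n$ times the probability that it is sampled and its removal changes the optimum. At most $k$ constraints have the latter property. □

**Lemma 5.3** *After $O(n\log n)$ expected preprocessing time, the following holds for any index $a$ and any set $I$ of clients chosen independently of the preprocessing. The values $\max_{b\ge a}R_i(q_a,q_b)$, $i\in I$, can be computed in $O(n+|I|\log n)$ expected time.*

**Proof** Sort the clients by weight. The five families other than $H_o$ can then be stored as tables in $O(n)$ time for a given $a$. We treat $H_o$ separately for each choice of $o$, and keep the line of $v_i$ itself as an ordinary constraint. Any line can be computed from (3) in constant time by lowest common ancestor queries (Harel & Tarjan, 1984).

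*Decomposition.* Make all degrees at most three by adding weightless vertices and edges of length zero. Split the tree recursively into connected *pieces*, down to single vertices, by deleting one edge at a time. Balance alternately the number of vertices and the number of edges leaving the piece.

Cutting off the heaviest branch at a centroid leaves at most two thirds of the balanced quantity, plus a constant, on each side. So the depth is $O(\log n)$, and $O(1)$ edges leave each piece. Such decompositions go back to Frederickson (1985).

Formula (3) has the following consequence. If an edge separates a piece $X$ from a set of clients, then moving $v_i$ within $X$ adds the same constant to all their lines.

Let $E_X$ be the envelope of the lines of the sibling of $X$, computed for one fixed vertex of $X$. The envelope of the family of $v_i$ is the maximum of vertical translates of the $O(\log n)$ envelopes $E_X$ with $v_i\in X$. All these envelopes are built in $O(n\log n)$ time from the sorted weights.

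We apply fractional cascading (Chazelle & Guibas, 1986). For sorted lists of total size $N$ at the nodes of a binary tree, it locates a number in all lists along a path of length $h$ in $O(\log N+h)$ time, after linear preprocessing. So any $t$ is located in all $E_X$ with $v_i\in X$ in $O(\log n)$ time.

The violated lines of one envelope are consecutive and, if there are any, include the located line. We can thus report all violated lines of these envelopes in $O(\log n)$ time plus their number. Every essential line of the family is among the lines tested.

*Guides for a sample.* Sample the clients with rate $1/\log n$, and build the same structure for the sample. Its envelopes $E'_X$ have expected total size $O(n)$.

Give each piece $X$ a sorted *catalog*. It contains the breakpoints of $E'_X$ and every fourth entry of the parent's catalog. The catalog of the root is empty. A piece has two children, so the catalogs together are at most twice as large as the envelopes. Each gap of a catalog points to its line of $E'_X$ and to the at most three entries of the parent's catalog between the neighboring copied entries.

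For each entry $\theta$ of the catalog of $X$ and each component of $T-X$, store the sampled client of that component whose line is highest at $\theta$, if there is one. The same choice serves all $v_i\in X$.

These $O(1)$ clients are found in $O(\log n)$ time by locating $\theta$ in all $E'_Y$ with $Y\supseteq X$. Indeed, the siblings of these pieces $Y$ partition $T-X$. Each sibling lies in a single component, which is identified in constant time from preorder numbers. The expected total time is $O(n\log n)$.

The guide of $v_i$ is the decision tree of the following search for a number $\tau$. Locate $\tau$ in the catalog of $\{v_i\}$ by binary search. Then locate it in the catalog of each larger piece in turn, using $O(1)$ comparisons per piece.

A node that compares $\tau$ with $\theta$ lists the lines, for this $i$, of the clients stored with $\theta$. It has one child if the outcome is forced. Once $\tau$ is located in the catalog of $X$, a separate node lists the corresponding translated line of $E'_X$.

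Let $L$ be essential in the sampled family, with its client in the sibling of $X$. Choose $\tau_L$ inside the interval where $L$ is highest and outside all catalogs. Let $\nu_L$ be the node at which $\tau_L$ has been located in the catalog of $X$. This node lists $L$. All earlier comparisons belong to pieces $Y\subseteq X$, and the client of $L$ lies outside these pieces. So property 2 holds as well.

*Queries.* Prepare eight independent samples. Solve each program of Sect. 4 by Lemma 5.2, using Lemma 5.1 for $\operatorname{opt}(S\cup U)$ with $U$ as one more table. The programs to be solved do not depend on the samples, since all optima are unique. Each costs $O(\log n)$ expected time apart from sorting.

Process all $i\in I$ together, in $O(1)$ phases. In each phase, one radix sort by client $i$ and weight rank sorts all lists by slope. This takes $O(n+|I|\log n)$ expected time. □

### 5.3 Selection of the robust vertex

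**Theorem 5.4** *On any tree with fixed nonnegative vertex weights and interval edge lengths, a robust vertex centdian and its regret can be found by an error-free randomized algorithm in $O(n\log n)$ expected time. This is optimal in the model of Sect. 2.*

**Proof** Put

$$Z_i^+(a)=\max\{0,\max_{b\ge a}R_i(q_a,q_b)\},$$

define $Z_i^-(a)$ in the same way with $b\le a$, and let $Z_i=\max\{Z_i^+,Z_i^-\}$. Then $Z(q_a)=\max_iZ_i(a)$.

For fixed $s$ and $y$, the function $R_i^s(\cdot,y)$ is convex along $Q$ and nonpositive at $y$. So its positive part does not decrease as we move away from $y$. Hence $Z_i^+$ is nonincreasing and $Z_i^-$ is nondecreasing.

We seek the lexicographically least pair $(\zeta,a)$ with $\zeta\ge0$ and $Z_i(a)\le\zeta$ for all $i$. For any set of clients, three of them determine its optimum $(\zeta^*,a^*)$. Indeed, if $\zeta^*>0$, the integer intervals $\{a:Z_i(a)<\zeta^*\}$ have no common point, so at most two of them already have none. Also, $a^*$ is $0$ or the left end of one of the intervals $\{a:Z_i(a)\le\zeta^*\}$. Thus Lemma 5.2 applies with $k=3$, and we use it with fresh samples.

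For $I=S\cup U$, a binary search for the crossing of $\max_{i\in I}Z_i^+$ and $\max_{i\in I}Z_i^-$ gives the optimal value. A second binary search gives the least optimal index. Since $\mathbb E|I|=O(n/\log n)$, these $O(\log n)$ applications of Lemma 5.3 and of its mirror image take $O(n\log n)$ expected time.

One more application of each to all clients finds the violated constraints within the same time. All computed values are exact, so the queries are independent of the preprocessing. There are at most four rounds. Optimality follows from Theorem 3.3. □

## 6 Conclusions

For error-free algorithms using arithmetic operations and comparisons, the robust vertex centdian problem on trees with interval edge lengths has expected complexity $\Theta(n\log n)$. One uncertain edge already forces this bound, and arbitrarily many uncertain edges cost no more. The upper bound is randomized, and we have not optimized its constants. We leave open whether a deterministic algorithm attains it.
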